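\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}

\title{When the Current State Casts a Vote:\\
A Short Proof That Pref-MH Is Exact and Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pairwise preferences are often the only available information about a distribution that one wishes to sample. The \texttt{Pref-MH} algorithm of Smogorghevski, Rosenfeld and Romano collects $N$ votes from a Bradley--Terry judge and, if $K$ of them favor the proposal, puts $K/(N-K+1)$ in place of the unknown odds in the Metropolis--Hastings ratio. Their main theorem says that this chain is exact for every $N$, and a companion theorem says that it is Peskun--Tierney optimal. We give a simpler proof of both. The idea is to count the current state as one more vote, cast for itself. Given the tally of all $N+1$ votes, the unknown scores disappear, and \texttt{Pref-MH} becomes the ordinary Metropolis rule on two points. Its probability flow is therefore the expected minimum of two weights. Exactness follows because the minimum is symmetric, and optimality because it is the largest common lower bound. The proof evaluates no binomial coefficient, and it covers any number of judges, general state spaces and arbitrary proposal kernels.
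\end{abstract}

\section{Introduction}

Conditional sampling asks for random outputs of a model that have some desired property. The Metropolis--Hastings (MH) algorithm \citep{metropolis,hastings} solves this problem when ratios of the target density can be computed. For a property such as the politeness of a text, there is usually no formula for that ratio. One can, however, show two candidates to a person or a language model and record which one is chosen.

Smogorghevski, Rosenfeld and Romano \citep{srr} proved that a fixed number of such choices is enough, provided that they follow the Bradley--Terry (BT) model \citep{bt}. Their sampler, \texttt{Pref-MH}, counts the number $K$ of votes for the proposal among $N$, and multiplies the computable part of the MH ratio by $K/(N-K+1)$. The resulting chain preserves the target exactly. Moreover, no other exact reversible rule with the same budget accepts more often.

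The natural factor $K/(N-K)$ does not preserve the target, so everything depends on the extra $1$ in the denominator. In \citep{srr}, its effect is verified by a calculation with binomial sums. This leads to the question we address: \emph{what does the extra $1$ count, and can the answer replace the calculation?} We show that it counts the current state, viewed as a vote, and that both theorems follow from this reading.

\subsection*{Preview of the proof and key contributions}

The target weights a state $x$ by an unknown factor $e^{s(x)}$. Up to a term symmetric in $x$ and $y$, this factor is also the probability that the judge chooses $x$ over $y$. We therefore represent it by an imaginary ballot and add that ballot to the $N$ real ones (Sec.~\ref{sec:ballot}). The current state now has $N-K+1$ ballots and the proposal has $K$. Given these totals, all orderings of the ballots are equally likely. This one symmetry shows that the flow from $x$ to $y$ equals
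\[
C\,\E\bigl[\min\{W_x,W_y\}\bigr],
\]
where $C$ is symmetric in $x$ and $y$, and $W_x,W_y$ are the two vote shares multiplied by known factors. Exactness (Thm.~\ref{thm:exact}) can be read off this formula. For any exact competitor, the minimum is replaced by a quantity that lies below both $W_x$ and $W_y$, which gives optimality (Thm.~\ref{thm:optimal}). The complete arguments are in Appx.~\ref{app:exact} and~\ref{app:optimal}, and they rely on no cited result.

The only earlier proof we know is the one in \citep{srr}. It is also elementary, so we specify what is saved. For exactness, it separates the degenerate proposals, expands the acceptance probability as a multiple binomial sum, and removes the terms with a zero count. It then substitutes $k\mapsto N-k+1$, applies one identity for binomial coefficients and another for acceptance probabilities, and reassembles the reverse sum. For optimality, it expands both sums again, eliminates the monomials of extreme degree, and repeats the substitution and the binomial identity. Here both directions of a move live in one experiment, so there are no sums to align, and these steps disappear. We keep one ingredient of their optimality proof, namely that a polynomial vanishing on an open set has zero coefficients.

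The algorithm and the theorems are due to \citep{srr}; our contribution is the proof. For completeness we also prove their impossibility theorem and their convergence corollary. The latter is a routine application of a standard ergodic theorem, and we claim no novelty for it.

\paragraph{Related work.}
The description of the Metropolis flow as the minimum of two proposed flows, and the maximality that follows from it, are classical \citep{peskun,tierney,billera}. Randomized acceptance ratios are commonly justified by an involution that pairs forward and reverse auxiliary variables \citep{nicholls,adyc,yuan}. The substitution in \citep{srr} can be viewed as such an involution. Invoking those frameworks with it still requires computing the ratio of binomial probabilities, and it does not compare \texttt{Pref-MH} with other $N$-vote rules. Our device of pooling the current state with fresh draws is borrowed from particle MCMC \citep{adh}, and it resembles the swap of observed and simulated data in the exchange algorithm \citep{murray}. The optimality argument is an instance of reasoning with a complete sufficient statistic \citep{lehmann}. Appx.~\ref{app:related} lists further connections.

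\section{Problem Setup and Background}
\label{sec:setup}

Let $\X$ be a measurable space with measurable singletons, and let $p_0$ be a base distribution on it. A \emph{score} is a measurable function $s:\X\to\mathbb R$ with $Z:=\int e^{s}\,dp_0<\infty$. The target is
\begin{equation}
\label{eq:target}
\pi(dx)=Z^{-1}e^{s(x)}\,p_0(dx).
\end{equation}
The sampler does not know $s$. It may query a judge on a pair $\{x,y\}$, and under the BT model each query independently returns $u\in\{x,y\}$ with probability
\begin{equation}
\label{eq:bt}
\frac{e^{s(u)}}{e^{s(x)}+e^{s(y)}}.
\end{equation}
Several judges are treated in Section~\ref{sec:multi}.

\paragraph{Proposals.}
Fix a proposal kernel $q$. When densities exist, put
\[
f(x,y):=p_0(x)\,q(y\mid x),
\qquad
r_0(x,y):=\frac{f(y,x)}{f(x,y)}.
\]
In general, following \citep{tierney}, let $f$ be a finite density of $p_0(dx)\,q(dy\mid x)$ with respect to a symmetric measure $\nu$ on $\X\times\X$. One can always take $\nu$ to be the sum of this measure and its transpose. Neither $f$ nor $r_0$ involves the score.

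\paragraph{Acceptance rules and detailed balance.}
A \emph{rule with budget $N$} sees the current state $x$, the proposal $y$ and a sequence of $N$ votes, and then accepts or rejects. It may use $p_0$, $q$ and its own randomness, but not $s$. If $\bar\alpha(x,y)$ is its overall probability of accepting, its \emph{flow} is
\begin{equation}
\label{eq:flow}
F(x,y):=Z^{-1}e^{s(x)}f(x,y)\,\bar\alpha(x,y),
\end{equation}
which is $\pi(x)\,q(y\mid x)\,\bar\alpha(x,y)$ in density notation. \emph{Detailed balance} means that $F(x,y)=F(y,x)$ for all $x\ne y$. A rule is \emph{exact} if it satisfies detailed balance for every score.

\section{Proposed Proof: Exact Sampling from One Extra Ballot}

\subsection{Counting the current state as a vote}
\label{sec:ballot}

We first describe the idea for one judge. Fix $x\ne y$, write $f_x:=f(x,y)$ and $f_y:=f(y,x)$, and let $p$ be the probability of a vote for $y$. Comparing Eq.~\eqref{eq:target} with Eq.~\eqref{eq:bt} gives, in density notation,
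\[
\pi(x)\,q(y\mid x)=C f_x\,(1-p),
\qquad
\pi(y)\,q(x\mid y)=C f_y\,p,
\qquad
C:=\frac{e^{s(x)}+e^{s(y)}}{Z}.
\]
We read the factors $1-p$ and $p$ as the law of an additional vote, \emph{ballot $0$}, which decides which of the two points is the current state. This ballot exists only in the analysis and costs no query.

Let $n(u)$ be the number of ballots for $u$ among all $N+1$. Given these counts, ballot $0$ names $u$ with probability $n(u)/(N+1)$, whatever $p$ is. Conditioning on the counts thus replaces the unknown weights $f_x(1-p)$ and $f_y\,p$ by the known weights
\[
W_x=f_x\,\frac{n(x)}{N+1},
\qquad
W_y=f_y\,\frac{n(y)}{N+1}.
\]

\subsection{Impossibility of using the unconditioned weights}

The Metropolis rule for the unknown weights is the oracle MH rule. It cannot be simulated on a fixed budget.

\begin{theorem}[No fixed-budget oracle; {\citep[Thm.~1]{srr}}]
\label{thm:impossible}
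Let $0<r_0(x,y)<\infty$. No rule with a finite budget has $\bar\alpha(x,y)=\min\{1,\,r_0(x,y)\,p/(1-p)\}$ for all $p\in(0,1)$.
\end{theorem}

\noindent See Appx.~\ref{app:impossible} for the proof.

\subsection{The $N$-vote rule as a two-point Metropolis rule}

The conditioned weights, in contrast, can be observed. Suppose that the chain is at $x$ and that $K$ real votes favor $y$. Then $n(y)=K$ and $n(x)=N-K+1$, so the Metropolis rule $\min\{1,W_y/W_x\}$ reads
\begin{equation}
\label{eq:rule}
\alpha_N(x,y;K):=\min\left\{1,\;r_0(x,y)\,\frac{K}{N-K+1}\right\}.
\end{equation}
This is the $N$-vote rule of \citep{srr}. One step of \texttt{Pref-MH} draws $y\sim q(\cdot\mid x)$, collects the votes, and moves to $y$ with this probability. If $f(x,y)=0$, the ratio $r_0$ is undefined and we set $\alpha_N:=1$. Such moves carry no flow under any convention.

\begin{theorem}[Exactness; {\citep[Thm.~2]{srr}}]
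\label{thm:exact}
For every $N\ge1$, every proposal kernel and every score, the flow of the $N$-vote rule satisfies
\begin{equation}
\label{eq:min-formula}
F(x,y)=C\,\E\bigl[\min\{W_x,W_y\}\bigr]=F(y,x)
\qquad\text{for all }x\ne y.
\end{equation}
In particular, the \textup{\texttt{Pref-MH}} chain is $\pi$-reversible and leaves $\pi$ invariant.
\end{theorem}

\noindent See Appx.~\ref{app:exact} for the proof. Convergence then holds under the same conditions on $q$ as in \citep{srr}.

\begin{corollary}[Convergence; {\citep[Cor.~1]{srr}}]
\label{cor:conv}
Under Assumption~\ref{ass:regular}, the law of the \textup{\texttt{Pref-MH}} chain tends to $\pi$ in total variation from every starting point in the support of $\pi$.
\end{corollary}

\noindent See Appx.~\ref{app:conv} for the assumption and the proof.

\subsection{Optimality}

Given the counts, no rule can move more than weight $W_x$ out of $x$, or more than $W_y$ out of $y$. A rule that does not know $p$ turns out to be exact only if it balances the two directions separately for each value of the counts. It therefore moves at most $\min\{W_x,W_y\}$.

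\begin{theorem}[Peskun--Tierney optimality; {\citep[Thm.~3]{srr}}]
\label{thm:optimal}
Fix $q$ and $N\ge1$. Let $\bar\alpha_N$ and $P_N$ be the overall acceptance probability and the transition kernel of the $N$-vote rule, and let $\bar\beta$ and $P_\beta$ be those of any exact rule with budget $N$. For every score,
\[
\bar\beta(x,y)\le\bar\alpha_N(x,y)\qquad\text{for all }x\ne y.
\]
Hence $P_\beta(x,B)\le P_N(x,B)$ for every $x$ and every measurable set $B$ not containing $x$.
\end{theorem}

\noindent See Appx.~\ref{app:optimal} for the proof. As in the proof in \citep{srr}, the competitor must satisfy detailed balance for all values of the unknown score. Otherwise it could have the oracle rule for one particular score built in. The competitor may use the order of the votes or ignore some of them, so rules that stop early are included.

\subsection{Composing multiple judges}
\label{sec:multi}

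Now let $m$ independent judges follow Eq.~\eqref{eq:bt} with measurable functions $s_1,\dots,s_m$, and define $\pi$ and $F$ using the score $s:=s_1+\dots+s_m$. A rule with budget $N$ receives $N$ votes from each judge, and exactness refers to all choices of $s_1,\dots,s_m$. If $K_i$ votes of judge $i$ favor $y$, the rule of \citep{srr} accepts with probability
\begin{equation}
\label{eq:multi-rule}
\min\left\{1,\;r_0(x,y)\prod_{i=1}^m\frac{K_i}{N-K_i+1}\right\},
\end{equation}
again taken to be $1$ when $f(x,y)=0$. We give each judge one extra ballot, and the vote shares multiply.

\begin{theorem}[Multiple judges; {\citep[Thms.~4 and~5, Cor.~2]{srr}}]
\label{thm:multi}
For every $m\ge1$, Theorems~\ref{thm:exact} and~\ref{thm:optimal} and Corollary~\ref{cor:conv} hold for the rule in Eq.~\eqref{eq:multi-rule}, with $W_x$, $W_y$ and $C$ as in Eqs.~\eqref{eq:W} and~\eqref{eq:FG}.
\end{theorem}

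\noindent The proofs in Appx.~\ref{app:exact}--\ref{app:optimal} are written for general $m$, so they establish this theorem as well.

\section{A Worked Example}

Take one judge, $N=2$ and $f_x=f_y=1$. For $K=0,1,2$, the $N$-vote rule accepts with probabilities $0,\frac12,1$. The plug-in rule $\min\{1,K/(N-K)\}$ accepts with probabilities $0,1,1$. Table~\ref{tab:example} lists the weight that each rule moves, given the counts.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Counts $(n(x),n(y))$ & $(3,0)$ & $(2,1)$ & $(1,2)$ & $(0,3)$\\
\midrule
$W_x$ & $1$ & $2/3$ & $1/3$ & $0$\\
$W_y$ & $0$ & $1/3$ & $2/3$ & $1$\\
\midrule
$N$-vote rule, either direction & $0$ & $1/3$ & $1/3$ & $0$\\
Plug-in rule, $x\to y$ & $0$ & $2/3$ & $1/3$ & $0$\\
Plug-in rule, $y\to x$ & $0$ & $1/3$ & $2/3$ & $0$\\
\bottomrule
\end{tabular}
\caption{\textbf{Conditional flows for $N=2$.} The $N$-vote rule moves the smaller of the two weights in every column. The plug-in rule is unbalanced in the two middle columns.}
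\label{tab:example}
\end{table}

Averaging the $N$-vote row over $n(y)\sim\mathrm{Binomial}(3,p)$ gives $p(1-p)$. This agrees with the direct computation $\bar\alpha_2(x,y)=\frac12\cdot2p(1-p)+p^2=p$. The averages of the plug-in rows differ by $p(1-p)(1-2p)$, so that rule violates detailed balance unless $p=\frac12$.

\section{Discussion}

\texttt{Pref-MH} is a Metropolis step performed after conditioning on a tally that includes the current state. This view also locates the role of the BT assumption: it makes the unknown factor in the target proportional to the probability of a vote, so that the imaginary ballot is exchangeable with the real ones. If a judge has a position bias, or if the target is tilted by $e^{\gamma s}$ with $\gamma\ne1$, this exchangeability can fail, and our argument gives no guarantee for the rule in Eq.~\eqref{eq:rule}. Equal budgets, on the other hand, play no role. The proofs apply unchanged with $N_i$ in place of $N$ for judge $i$.

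\appendix

\section{Additional Related Work}
\label{app:related}

\paragraph{Exchangeability.}
Conditioning on the number of heads to remove the unknown bias of a coin is the basis of Elias's extension of von Neumann's fair-coin procedure \citep{elias}. Counting an observation together with $N$ simulated copies produces the familiar $N+1$ in Monte Carlo significance tests \citep{besag}. Our proof uses both ideas, with the current state as the observation.

\paragraph{MCMC from coin flips.}
For $N=1$ and $r_0=1$, the $N$-vote rule simply follows the judge's choice, which is the sampler of Sanborn and Griffiths \citep{sanborn}. Bernoulli-factory samplers \citep{goncalves} simulate a prescribed acceptance probability with a random number of flips. Bernstein polynomials are a standard tool for building such factories \citep{nacu}, and one appears here too. For a single judge, Eq.~\eqref{eq:min-formula} says that $F/C$ is the Bernstein polynomial of degree $N+1$ of $p\mapsto\min\{f_x(1-p),f_y\,p\}$, which is the oracle flow divided by $C$.

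\section{Mathematical Proofs}

\subsection{Proof of Theorem~\ref{thm:impossible}}
\label{app:impossible}

\begin{proof}
There are finitely many vote sequences, and the probability of each is a polynomial in $p$. So $\bar\alpha(x,y)$ is a polynomial in $p$. The oracle probability equals $1$ on the interval $[1/(1+r_0),1)$ and is smaller than $1$ to the left of it. No polynomial behaves this way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}, for any number of judges}
\label{app:exact}

\paragraph{The ballot experiment.}
Fix $x\ne y$, and put $f_x:=f(x,y)$ and $f_y:=f(y,x)$. Let each judge cast $N+1$ independent ballots on $\{x,y\}$, numbered $0,\dots,N$. For $u\in\{x,y\}$, let $n_i(u)$ be the number of ballots of judge $i$ that name $u$, and call $T:=(n_1(y),\dots,n_m(y))$ the \emph{tally}. Outcomes with the same tally have the same positive probability. Therefore,
\begin{equation}
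\label{eq:uniform}
\text{given $T$, the outcome is uniform among those with tally $T$, whatever the scores.}
\tag{$*$}
\end{equation}
That is, the judges' ballots are in independent, uniformly random orders. So if $E_u$ is the event that ballot $0$ of every judge names $u$, then
\begin{equation}
\label{eq:W}
W_u:=f_u\,\Prob(E_u\mid T)=f_u\prod_{i=1}^m\frac{n_i(u)}{N+1}.
\end{equation}

Take any rule with budget $N$, and give it ballots $1,\dots,N$ of each judge as its votes. Let $A_x$ be the event that it accepts the move $x\to y$, and $A_y$ the event that it accepts $y\to x$. Define
\begin{equation}
\label{eq:G}
G_u:=f_u\,\Prob(E_u\cap A_u\mid T),
\qquad\text{so that}\qquad
0\le G_u\le W_u.
\end{equation}
The events $E_u$ and $A_u$ use different ballots, so they are independent. By the BT model, $\Prob(E_u)=e^{s(u)}/D$, where $D:=\prod_i(e^{s_i(x)}+e^{s_i(y)})$. Thus $\E[G_u]=f_u\,e^{s(u)}\,\Prob(A_u)/D$, and Eq.~\eqref{eq:flow} becomes
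\begin{equation}
\label{eq:FG}
F(x,y)=C\,\E[G_x],
\qquad
F(y,x)=C\,\E[G_y],
\qquad
C:=D/Z.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
On $E_x$ we have $K_i=n_i(y)$ and $N-K_i+1=n_i(x)$. So, given $E_x$ and a tally with $W_x>0$, the rule in Eq.~\eqref{eq:multi-rule} accepts $x\to y$ with probability $\min\{1,W_y/W_x\}$. Hence
\[
G_x=W_x\,\Prob(A_x\mid E_x,T)=\min\{W_x,W_y\}.
\]
If $W_x=0$, then $G_x=0=\min\{W_x,W_y\}$ by Eq.~\eqref{eq:G}. Exchanging the names $x$ and $y$ gives the same value for $G_y$, and Eq.~\eqref{eq:FG} yields Eq.~\eqref{eq:min-formula}.

Finally, $\pi(dx)P_N(x,dy)$ is the sum of $F\,d\nu$ and a measure on the diagonal that accounts for rejections. Both are symmetric, so the chain is reversible. Equating the two marginals gives $\pi P_N=\pi$.
\end{proof}

\subsection{Convergence of the chain}
\label{app:conv}

Let $S$ be the support of $\pi$, so that $\pi(S)=1$. As is standard in the ergodic theory used here and in \citep{srr}, the $\sigma$-algebra is taken to be countably generated in this subsection. The following are the conditions of \citep[Assumption~1]{srr}.

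\begin{assumption}[Proposal regularity]
\label{ass:regular}
For each $x\in S$:
\begin{enumerate}
\item if $B\subseteq S$ and $\pi(B)>0$, then the $t$-step proposal kernel has $q^t(B\mid x)>0$ for some $t\ge1$;
\item $0<r_0(x,y)<\infty$ for $q(\cdot\mid x)$-almost every $y\in S$;
\item $q(\cdot\mid x)\ll\pi$.
\end{enumerate}
\end{assumption}

We use the following theorem \citep[Thm.~4]{rr}. If a Markov kernel $P$ on a countably generated space is $\phi$-irreducible for some nonzero $\sigma$-finite measure $\phi$, is aperiodic, and has stationary distribution $\pi$, then $\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\to0$ for $\pi$-almost every $x$.

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
Let $x\in S$. When $0<r_0(x,y)<\infty$, a unanimous vote for $x$ forces rejection, and a unanimous vote for $y$ gives a positive chance of acceptance. Both have positive probability. By conditions 2 and 3, it follows that $0<\bar\alpha_N(x,y)<1$ for $q(\cdot\mid x)$-almost every $y$. Therefore
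\[
P_N(x,\cdot)=\rho_x\,\delta_x+(1-\rho_x)\,\lambda_x,
\]
where $0<\rho_x<1$ and $\lambda_x$ is a probability measure with the same null sets as $q(\cdot\mid x)$. In particular $\lambda_x\ll\pi$, and the chain stays in $S$.

Since $q(\cdot\mid x)\ll P_N(x,\cdot)$ for all $x\in S$, induction gives $q^t(\cdot\mid x)\ll P_N^t(x,\cdot)$. So the chain on $S$ is $\pi$-irreducible by condition 1. It is aperiodic because $\rho_x>0$, and $\pi$ is stationary by Theorem~\ref{thm:exact}. The quoted theorem shows that $d_t(y):=\|P_N^t(y,\cdot)-\pi\|_{\mathrm{TV}}\to0$ for $\pi$-almost every $y$. For every $x\in S$, conditioning on the first step gives
\[
d_{t+1}(x)\le\rho_x\,d_t(x)+(1-\rho_x)\int d_t\,d\lambda_x.
\]
The integral tends to $0$ by bounded convergence, since $\lambda_x\ll\pi$. Thus $\limsup_t d_t(x)\le\rho_x\limsup_t d_t(x)$, which forces $d_t(x)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}, for any number of judges}
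\label{app:optimal}

\begin{proof}
Fix $x\ne y$, and run the ballot experiment of Appx.~\ref{app:exact} with the competing rule. By \eqref{eq:uniform}, $G_x$ and $G_y$ are functions of the tally that do not depend on the scores. By exactness and Eq.~\eqref{eq:FG}, $\E[G_x-G_y]=0$ for all scores.

Apply this to $s_i=(\log t_i)\mathbf 1_{\{y\}}$ with arbitrary $t_1,\dots,t_m>0$. Each outcome with tally $k$ then has probability $\prod_i t_i^{k_i}/(1+t_i)^{N+1}$. If $c_k>0$ denotes the number of such outcomes, we obtain
\[
\sum_k c_k\,\bigl(G_x(k)-G_y(k)\bigr)\,t_1^{k_1}\cdots t_m^{k_m}=0
\qquad\text{on }(0,\infty)^m.
\]
All coefficients of this polynomial vanish, so $G_x=G_y$. By Eq.~\eqref{eq:G}, this common value is at most $\min\{W_x,W_y\}$.

Now take expectations under any given scores. By Eqs.~\eqref{eq:FG} and~\eqref{eq:min-formula}, the competitor's flow from $x$ to $y$ is at most that of the $N$-vote rule. If $f_x>0$, dividing by $Z^{-1}e^{s(x)}f_x$ gives $\bar\beta(x,y)\le\bar\alpha_N(x,y)$. If $f_x=0$, this holds because $\bar\alpha_N(x,y)=1$. Integrating over $y\in B$ against $q(dy\mid x)$ gives $P_\beta(x,B)\le P_N(x,B)$ whenever $x\notin B$.
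\end{proof}

\end{document}
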